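\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\hov}{\widehat{\mathrm{ov}}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}

\title{The Price of Beating Factor Two\\ in Agnostic Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agnostic learner for a class of distributions receives draws from an arbitrary distribution $p$ over $\{1,\dots,N\}$. It must output $h$ with $\dtv(h,p)\le\alpha\cdot\opt+\eps$, where $\opt$ is the total variation distance from $p$ to the class. For a class of size $2^d$, the factor $\alpha=2$ is known to cost $O(d/\eps^2)$ draws. For $\alpha<2$, the known bounds were $\Omega(\sqrt N)$ and the trivial $O(N/\eps^2)$.

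We determine the tradeoff between the factor and the sample size. For $\alpha=2-\gamma$ with $(d/N)^{1/6}\le\gamma\le1$, and for $\eps\le c\gamma^2$, the worst-case sample complexity is
\[
\Theta\left(\frac{d}{\eps^2}+\Big(\frac{\gamma^{5}}{\eps^2}+\frac{\gamma^{5/2}}{\eps}\Big)\frac{N}{\log(2N/d)}\right).
\]
For $\eps\ge C\gamma^2$ the dependence on $N$ disappears. At $\alpha=1$ we give a proper learner for every class of pseudo-dimension $d$. It follows that a class which can be learned without noise from $o(N)$ draws can also be learned with factor exactly one from $o(N)$ draws. For $k$-piece histograms, every fixed factor $\alpha\in[1,2)$ costs $\Theta(N/(\eps^2\log(2N/k)))$ draws.
\end{abstract}

\section{Introduction}

A statistical model is rarely exactly right, so one wants a density estimator that does about as well as the best member of the model, whatever the source of the data. In classification this is possible up to a small additive error. In density estimation under total variation distance, the general-purpose methods lose a multiplicative factor as well. Chan, Diakonikolas, Servedio and Sun~\cite{CDSS14} showed that some loss is forced. They gave a fast constant-factor learner for variable-width histograms, and they proved that any factor below $2$ requires $\Omega(\sqrt N)$ draws on a domain of size $N$, even for two bins.

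A long line of work has since reached the factor $2$ at no extra cost in samples. We study the other side of this threshold:
\begin{quote}
\emph{How many draws does it take to achieve a given factor below two? In particular, can one match the best hypothesis in a class without learning the whole target distribution?}
\end{quote}

We need some definitions. Let $\cC$ be a class of distributions over $[N]=\{1,\dots,N\}$ and put $\opt_\cC(p)=\inf_{q\in\cC}\dtv(p,q)$. A learner is \emph{$\alpha$-agnostic with error $\eps$} if, given independent draws from any distribution $p$ over $[N]$, it outputs with probability at least $9/10$ a distribution $h$ such that
\[
\dtv(h,p)\le\alpha\cdot\opt_\cC(p)+\eps .
\]
It is \emph{proper} if $h\in\cC$. Let $\cE_\alpha(\cC,n)$ be the infimum of the errors $\eps\ge0$ achievable with $n$ draws by any learner, proper or not. Let $\cE_\alpha(N,d,n)$ be its supremum over classes with at most $2^d$ members. The symbol $\lesssim$ hides a universal constant.

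\begin{theorem}[Main]\label{thm:main}
Let $N\ge2$, $1\le d\le\min\{N,n\}$ and $\alpha=2-\gamma\in[1,2]$. Write
$\Psi_\gamma(u)=\min\{\gamma^2,\ \gamma^{5/2}(\sqrt u+u)\}$. Then
\[
\sqrt{\frac dn}+\Psi_\gamma\Big(\frac{N}{n\log(2N/d)}\Big)
\ \lesssim\ \cE_\alpha(N,d,n)\ \lesssim\
\sqrt{\frac dn}+\Psi_\gamma\Big(\frac{N}{n\log(2+\gamma^5N/d)}\Big).
\]
\end{theorem}

The two sides agree up to a universal constant whenever $\gamma\ge(d/N)^{1/6}$, and solving for $n$ gives the formula in the abstract. For smaller $\gamma$ they differ only in the logarithm, a gap that we do not close.

The theorem has two consequences worth stating. First, a sample size independent of $N$ is possible exactly when $\eps$ is at least of order $(2-\alpha)^2$. Second, at high accuracy a $(2-\gamma)$-agnostic learner pays as much as a $1$-agnostic learner would on a domain of size $\gamma^5N$. This is far less than one pays by mixing the outputs of a $1$-agnostic and a $2$-agnostic learner, which gives $\gamma^2N$ in place of $\gamma^5N$.

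At $\alpha=1$ we prove more. The class may be infinite, the learner is proper, and all the distances are estimated. (Pseudo-dimension is defined in Section~\ref{sec:prelims}. It is at most $\log_2|\cC|$.)

\begin{theorem}[Factor one]\label{thm:one}
Let $\cC$ have pseudo-dimension at most $d$, where $1\le d\le N$, and let $0<\eps<1$. From
\[
O\Big(\frac{N}{\eps^2\log(2N/d)}\Big)
\]
draws one can, with probability at least $9/10$, estimate $\dtv(p,q)$ to within $\eps$ for all $q\in\cC$ simultaneously, and output $h\in\cC$ with $\dtv(h,p)\le\opt_\cC(p)+\eps$.
\end{theorem}

\noindent{\bf Applications.}
Call a vector indexed by $[N]$ \emph{$k$-flat} if $[N]$ can be partitioned into at most $k$ intervals on which it is constant. Our lower bound is proved for $k$-flat distributions, so it settles the discrete problem of~\cite{CDSS14} for every fixed factor below two.

\begin{corollary}[Histograms]\label{cor:hist}
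Fix $\alpha\in[1,2)$. For all $2\le k\le N$ and $\eps\le\eps_0(\alpha)$, the sample complexity of $\alpha$-agnostically learning $k$-flat distributions is
\[
\Theta_\alpha\Big(\frac{N}{\eps^2\log(2N/k)}\Big).
\]
\end{corollary}

If the output may have $2k+5$ pieces, then $\alpha=1$ is achieved with a number of steps that is near-linear in this sample size. Here one evaluation of a fixed, data-independent function counts as a step (Proposition~\ref{prop:fast}).

For a high-dimensional example, consider product distributions over $\{0,1\}^D$. They have pseudo-dimension at most $D+1$, and they contain our hard instance for $k=2$. Hence every fixed $\alpha<2$ costs $\Theta_\alpha(2^D/(D\eps^2))$ draws for small $\eps$.

Theorem~\ref{thm:one} also gives a general reduction from the factor-one problem to the noiseless problem.

\begin{corollary}[All learnable classes]\label{cor:all}
Suppose that $t\le N$ draws suffice to learn every $p\in\cC$ to distance $\eps$ with probability $9/10$. Then $\cC$ has a proper $1$-agnostic learner with error $3\eps$ that uses $O\big(N/(\eps^2\log(2N/t))\big)$ draws.
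\end{corollary}

\noindent{\bf Related work.}
Yatracos~\cite{Yat85} achieved $\alpha=3$ with $O(d/\eps^2)$ draws; see also~\cite{DL01}. Bousquet, Kane and Moran~\cite{BKM19} showed that $\alpha=2$ is achievable for finite classes with a sample size independent of $N$, and that proper learners cannot then beat $3$. The sample size at $\alpha=2$ was made nearly optimal in~\cite{BBEKM21}, and optimal by Kale, Shaeiri and Talwar~\cite{KST26} and by Aamand et al.~\cite{AAC26}. These papers contain the case $\gamma=0$ of Theorem~\ref{thm:main}. For histograms and piecewise polynomials, the algorithm of~\cite{CDSS14} was improved in~\cite{ADLS17}, and its factor was brought arbitrarily close to $2$ in~\cite{HJOR22}. For $\alpha<2$ we know of no earlier improvement on $\Omega(\sqrt N)$ or on $O(N/\eps^2)$.

Valiant and Valiant~\cite{VV11} showed that order $N/\log N$ draws suffice to estimate the distance from $p$ to \emph{one} known distribution. Sharp and instance-wise versions are in~\cite{JHW18,HO20}, and the tradeoff for tolerant testing is in~\cite{CJKL22}. For a class of bounded size these estimators already give factor one. The new content of Theorem~\ref{thm:one} is that uniformity over a class costs only the change from $\log N$ to $\log(2N/d)$, all the way up to $d=N$. Canonne et al.~\cite{CDGR18} combined distance estimation with a constant-factor learner to approximate $\opt_\cC(p)$ up to a constant factor. Theorem~\ref{thm:one} removes that factor.

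We borrow three techniques. Smoothing a nonsmooth functional, and matching moments for the converse, go back to~\cite{LNS99,CL11}, and to~\cite{VV11,WY16} for discrete data. The minimax argument in Lemma~\ref{lem:calib} is Hart's proof~\cite{Hart} that calibrated forecasts exist~\cite{FV98}. Multiplicative weights with one draw per round was used for the factor $2$ in~\cite{KST26}. The main new ingredients are the third-moment test of Section~\ref{sec:two} and the construction in Section~\ref{sec:lower} that matches it.

\section{Preliminaries}\label{sec:prelims}

For a nonnegative vector $q$, its \emph{overlap} with the target is $\ov(q)=\sum_i\min\{p_i,q_i\}$. This is concave and nondecreasing in $q$. If $q$ is a distribution, then $\dtv(p,q)=\frac12\|p-q\|_1=1-\ov(q)$. We write $x_+=\max\{x,0\}$ and take $\sgn(0)=1$.

If we make $\Poi(n)$ draws, the counts $X_i\sim\Poi(np_i)$ of the domain points are independent. With probability at least $99/100$ this uses at most $100n$ draws, so it costs only a constant factor in our upper bounds.

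\smallskip
\noindent{\bf The VC inequality.}
The \emph{pseudo-dimension} of a class $\cC$ of vectors is the largest size of a set $S\subseteq[N]$ for which there are thresholds $(t_i)_{i\in S}$ such that every subset of $S$ equals $\{i\in S:q_i>t_i\}$ for some $q\in\cC$.

The $k$-flat vectors have pseudo-dimension less than $2k$. To see this, split $2k$ points into consecutive pairs. In each pair, ask that the larger threshold be exceeded and the other one not. This forces $k$ breakpoints, and only $k-1$ are available.

We use the weighted VC inequality, which follows from \cite[Corollary~2.2.8 and Theorem~2.6.4]{vdVW96}. If a family $\mathcal A$ of subsets of $[N]$ has VC dimension at most $d$, where $d\ge1$, and the $\zeta_i$ are independent uniform signs, then for all weights $V_i\ge0$,
\[
\E\sup_{A\in\mathcal A}\Big|\sum_{i\in A}\zeta_iV_i\Big|\lesssim\Big(d\sum_iV_i^2\Big)^{1/2}.
\]

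\begin{lemma}\label{lem:vc}
If $\cC$ has pseudo-dimension at most $d$ and each $f_i$ is nondecreasing with values in $[0,V_i]$, then
$\E\sup_{q\in\cC}|\sum_i\zeta_if_i(q_i)|\lesssim(d\sum_iV_i^2)^{1/2}$.
\end{lemma}
\begin{proof}
Write $f_i(q_i)=V_i\int_0^1\mathbf 1[f_i(q_i)>tV_i]\,dt$. For each $t$, the sets $\{i:f_i(q_i)>tV_i\}$ with $q\in\cC$ form a family of VC dimension at most $d$. Apply the VC inequality and integrate over $t$.
\end{proof}

\noindent{\bf From Poisson counts to Gaussians.}
For an integer $j\ge0$, let $Y_j$ be the square root of a Gamma variable with shape $j+\frac12$ and scale $1$. Let $Z\sim\mathcal N(0,\frac12)$. Part (i) below is the classical description of the noncentral chi-squared law as a Poisson mixture.

\begin{lemma}\label{lem:gauss}
Let $X\sim\Poi(\lambda)$ be independent of the $Y_j$.
\begin{itemize}
\item[(i)] $Y_X$ has the same law as $|\sqrt\lambda+Z|$. In particular, $j\mapsto e^{\omega^2/4}\,\E\cos(\omega Y_j)$ is an unbiased estimator of $\cos(\omega\sqrt\lambda)$.
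\item[(ii)] If $w$ is bounded and $\E w(X)=F(\lambda)$ for all $\lambda$, then $\E\sum_{0\le j<X}w(j)=\int_0^\lambda F$.
\end{itemize}
\end{lemma}
\begin{proof}
Both $Y_X^2$ and $(\sqrt\lambda+Z)^2$ have Laplace transform $(1+t)^{-1/2}e^{-\lambda t/(1+t)}$, which gives (i). Part (ii) follows from $\frac{d}{d\lambda}\E f(X)=\E[f(X+1)-f(X)]$.
\end{proof}

\section{The algorithms and their analysis}\label{sec:alg}

Section~\ref{sec:one} proves Theorem~\ref{thm:one}. Section~\ref{sec:two} treats factors close to two and completes the upper bound in Theorem~\ref{thm:main}. Section~\ref{sec:fast} gives the fast algorithm for histograms. Throughout, $L\ge1$ is a parameter. Our estimators resolve $p$ as finely as $nL$ draws would, and their noise grows by a factor $e^{L}$.

\subsection{The algorithm for factor one}\label{sec:one}

\subsubsection{Intuition}

The overlap of $q$ with the empirical distribution can be computed one draw at a time. A draw of $i$ earns credit $1/n$ if $i$ has so far appeared fewer than about $nq_i$ times. This rule is biased at each point by up to the standard deviation of its count. Lemma~\ref{lem:gauss} turns the Poisson noise into Gaussian noise, which we can partly deconvolve. The new credit is no longer $0$ or $1$, but it still has bounded variation as a function of $q_i$. The VC inequality needs nothing more.

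\subsubsection{The algorithm}

Fix an even Schwartz probability density $\varphi_0$ whose Fourier transform is supported in $[-1,1]$. For instance, take the normalized square of a real even Schwartz function with spectrum in $[-\frac12,\frac12]$. Let $W$ have density $\sqrt L\,\varphi_0(\sqrt L\,x)$, so that $\E|W|\lesssim1/\sqrt L$. Define an even function $\kappa$ by
\[
\widehat\kappa(\omega)=\widehat{\varphi_0}(\omega/\sqrt L)\,e^{\omega^2/4}.
\]
The convolution of $\kappa$ with the law of $Z$ is the law of $W$. Also $\|\kappa\|_1\lesssim\|\widehat\kappa\|_2+\|\widehat\kappa'\|_2\lesssim e^L$. For integers $j,x\ge0$ and real $\mu\ge0$, put
\[
w(j,\mu)=\int\kappa(y)\Pr\big[|Y_j+y|\le\sqrt\mu\,\big]\,dy,
\qquad
g(x,\mu)=\sum_{0\le j<x}w(j,\mu).
\]

\begin{framed}
\noindent{\bf Algorithm {\tt Maximize-Overlap}}

\smallskip
\noindent{\bf Input:} a class $\cC$; parameters $n,L$; draws from $p$.
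\begin{enumerate}
\item Make $\Poi(n)$ draws, with counts $X_1,\dots,X_N$.
\item Define $\hov(q)=\frac1n\sum_ig(X_i,nq_i)$.
\item Output $h\in\cC$ with $\hov(h)\ge\sup_{q\in\cC}\hov(q)-1/n$.
\end{enumerate}
\end{framed}

\subsubsection{Analysis and proof of Theorem~\ref{thm:one}}

The following bound does not involve $N$. Its first term has the order of the error of the empirical frequencies after $\Poi(nL)$ draws.

\begin{proposition}\label{prop:uniform}
For every class $\cC$ of nonnegative vectors with pseudo-dimension at most $d$,
\[
\E\sup_{q\in\cC}|\hov(q)-\ov(q)|\lesssim\sum_i\min\Big\{p_i,\sqrt{\frac{p_i}{nL}}\Big\}+e^L\sqrt{\frac dn}.
\]
\end{proposition}
\begin{proof}
We first bound the bias. Let $X\sim\Poi(\lambda)$. The function $z\mapsto\int\kappa(y)\mathbf 1[|z+y|\le\sqrt\mu]\,dy$ is even, so Lemma~\ref{lem:gauss}(i) gives $\E w(X,\mu)=\Pr[|\sqrt\lambda+W|\le\sqrt\mu]$. By Lemma~\ref{lem:gauss}(ii),
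\[
\E g(X,\mu)=\E\int_0^{\sqrt\lambda}2u\,\mathbf 1\big[|u+W|\le\sqrt\mu\,\big]\,du .
\]
With $W$ replaced by $0$, the integral equals $\min\{\lambda,\mu\}$. Both integrals lie in $[0,\lambda]$, and the two indicators differ on a set of measure at most $2|W|$. Hence
\[
|\E g(X,\mu)-\min\{\lambda,\mu\}|\le\min\{\lambda,\ 4\sqrt\lambda\,\E|W|\}.
\]
Summing over $i$ with $\lambda=np_i$ and dividing by $n$ gives the first term.

For the fluctuations, let $(X_i')$ be an independent copy of the counts. By symmetrization,
\[
n\,\E\sup_q|\hov(q)-\E\hov(q)|\le\E\sup_q\Big|\sum_i\zeta_if_i(q_i)\Big|,
\]
where $f_i(y)$ is the sum of $w(j,ny)$ over $\min\{X_i,X_i'\}\le j<\max\{X_i,X_i'\}$. Splitting $\kappa$ into its positive and negative parts writes $f_i$ as a difference of two nondecreasing functions with values in $[0,\|\kappa\|_1|X_i-X_i'|]$. Apply Lemma~\ref{lem:vc} conditionally on the counts. Since $\E\sum_i(X_i-X_i')^2=2n$, the right side is $O(e^L\sqrt{dn})$.
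\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $L=\max\{1,\frac14\log(N/d)\}$. Both terms in Proposition~\ref{prop:uniform} are then $O(\sqrt{N/(nL)})$, the first by Cauchy--Schwarz. Let $n$ be a large multiple of $N/(\eps^2L)$. By Markov's inequality, with probability $19/20$ every $1-\hov(q)$ is within $\eps/3$ of $\dtv(p,q)$. On this event the output satisfies $\dtv(h,p)\le\opt_\cC(p)+2\eps/3+1/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $\cC'\subseteq\cC$ be a maximal set with pairwise distances greater than $2\eps$. The noiseless learner identifies each member of $\cC'$ with probability $9/10$. The vector of counts is a sufficient statistic with at most $\binom{N+t}{t}$ values. Summing the success probabilities therefore gives $\frac9{10}|\cC'|\le\binom{N+t}{t}$. So $\cC'$ has pseudo-dimension at most $d=\min\{N,O(\sqrt{tN})\}$, and $\log(2N/d)\gtrsim\log(2N/t)$. Apply Theorem~\ref{thm:one} to $\cC'$, noting that $\opt_{\cC'}\le\opt_\cC+2\eps$.
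\end{proof}

\subsection{The algorithm for factors close to two}\label{sec:two}

In this subsection $|\cC|\le2^d$, $d\le n$, and $\gamma\le\gamma_0$ for a small universal constant $\gamma_0$. We are concerned only with sample size.

\subsubsection{Intuition}

We first find a forecast $m$ that agrees with $p$ on a family of linear tests. This alone gives the factor $2$. Suppose that this factor is nearly attained against the best hypothesis $q$, and consider points where $q_i-m_i=a>0$. Then $p_i\approx q_i$ at all but an $O(\gamma)$ fraction of these points. To keep the average right, the remaining $p_i$ must lie about $R\gtrsim a/\gamma$ below $m_i$. So $p-m$ has a third moment of about $-aR^2$ there, and its sign shows on which side of $m$ the hypothesis $q$ lies.

At resolution $\rho$, the target can cancel this third moment by spending a further $aR^2/\rho^2$ per point in distance from $q$. That lowers the factor by more than $\gamma$ unless $R\lesssim\sqrt\gamma\rho$, that is, unless $a\lesssim\gamma^{3/2}\rho$. At such points, the difference between the factors $2$ and $2-\gamma$ is only $\gamma a\lesssim\gamma^{5/2}\rho$.

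\subsubsection{Three ingredients}

The first ingredient is the forecast. The tests may depend on the forecast itself.

\begin{lemma}\label{lem:calib}
Let $\cB$ be a family of at most $4^d$ maps from distributions over $[N]$ to $[-2,2]^N$. From $n$ draws one can compute a finitely supported law $\cM$ on distributions such that, with probability at least $99/100$,
\[
\max_{\beta\in\cB}\ \E_{m\sim\cM}\langle\beta(m),p-m\rangle\lesssim\sqrt{d/n}.
\]
\end{lemma}
\begin{proof}
Fix a finite $(1/n)$-net of the distributions in $\ell_1$. Run multiplicative weights~\cite{FS97} over $\cB$ for $n$ rounds, and let $\beta_t$ be the weighted average of the maps in round $t$.

For every distribution $p'$, the nearest net point $m$ satisfies $\langle\beta_t(m),p'-m\rangle\le2/n$. By the minimax theorem there is a law $\cM_t$ on the net such that $\E_{\cM_t}\langle\beta_t(m),e_i-m\rangle\le2/n$ for every point mass $e_i$. Now draw $i_t\sim p$, and give each $\beta$ the gain $\E_{\cM_t}\langle\beta(m),e_{i_t}-m\rangle\in[-4,4]$.

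The weighted gains sum to at most $2$, and the regret of multiplicative weights is $O(\sqrt{dn})$. So every $\beta$ has total gain $O(\sqrt{dn})$. The conditional mean of its gain in round $t$ is $\E_{\cM_t}\langle\beta(m),p-m\rangle$. Azuma's inequality and a union bound prove the claim for $\cM=\frac1n\sum_t\cM_t$.
\end{proof}

The next two lemmas concern a single domain point. In them $m\ge0$ is a number, and the resolution at $m$ is
\[
\rho(m)=\sqrt{\frac m{nL}}+\frac1{nL}.
\]
The second ingredient is a function that is cubic near zero and can be estimated without bias.

\begin{lemma}\label{lem:cubic}
There is a constant $c_1>0$ with the following property. For every $m\ge0$ and $r\ge\rho(m)$, there is a nondecreasing $1$-Lipschitz function $\psi=\psi_{m,r}$ on $[-m,\infty)$ such that
\begin{equation}\label{eq:cubic}
c_1|x|\min\{1,x^2/r^2\}\le|\psi(x)|\le|x|\min\{1,x^2/r^2\}.
\end{equation}
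Moreover, there is a function $\widehat\psi$ with $|\widehat\psi(j+1)-\widehat\psi(j)|\le e^L/n$ for all $j$, such that $\E\widehat\psi(X)=\psi(x)$ whenever $X\sim\Poi(n(m+x))$.
\end{lemma}
\begin{proof}
Let $\mu=nm$, and choose $L'\in(0,L]$ with $r=(1+\sqrt{L'\mu})/(nL')$. Choose $\omega\in[\sqrt{L'}/3,\sqrt{L'}]$ such that $t_0=\omega\sqrt\mu$ is either at most $\pi/2$ or an odd multiple of $\pi/2$. Put
\[
F(s)=\tfrac12(\cos t_0-\cos s)=\sin\tfrac{s+t_0}2\,\sin\tfrac{s-t_0}2,
\qquad
\psi(x)=\int_0^xF\big(\omega\sqrt{n(m+z)}\big)^2\,dz .
\]
Then $0\le\psi'\le1$. The function $F(\omega\sqrt\lambda)^2$ is a combination of $1$, $\cos(\omega\sqrt\lambda)$ and $\cos(2\omega\sqrt\lambda)$ whose coefficients have absolute sum at most $1$. By Lemma~\ref{lem:gauss}(i) it has an unbiased estimator bounded by $e^{\omega^2}\le e^L$. Lemma~\ref{lem:gauss}(ii) then gives $\widehat\psi$, after we subtract a constant and divide by $n$.

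To prove \eqref{eq:cubic}, let $t=\omega\sqrt{n(m+x)}$ and
\[
y=\frac{|t^2-t_0^2|}{1+t_0}=\frac{n\omega^2|x|}{1+\omega\sqrt\mu}\in\Big[\frac{|x|}{9r},\frac{|x|}r\Big].
\]
The ratio $\psi(x)/x$ is the average of $F(s)^2$, with weight $s\,ds$, over the interval $I$ with endpoints $t_0$ and $t$. The product formula gives $|F(s)|\le|s^2-t_0^2|/(1+t_0)\le y$ on $I$. This proves the upper bound.

For the lower bound we show that the average is $\gtrsim\min\{1,y^2\}$. Note that it is at least a constant times the unweighted average over the upper half of $I$.
\begin{itemize}
\item If $t_0$ is an odd multiple of $\pi/2$, then $|F(s)|=\frac12|\sin(s-t_0)|$, so the average is $\gtrsim\min\{1,|I|^2\}$. This suffices because $y\le2|I|$ when $|I|\le1$.
\item If $t_0\le\pi/2$ and $t\le\pi$, the product formula gives $|F(s)|\gtrsim|s^2-t_0^2|$ on $I$. So the average is $\gtrsim y^2$.
\item If $t_0\le\pi/2$ and $t>\pi$, the upper half of $I$ has length at least $\pi/4$. The variance of $\cos s$ on any such interval is $\gtrsim1$. \qedhere
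\end{itemize}
\end{proof}

The third ingredient is a pointwise inequality. Here $x$, $a$ and $b$ stand for the offsets from $m$ of the target and of two hypotheses. The forecast will remove the linear term, and antisymmetry will remove $G$.

\begin{lemma}\label{lem:cert}
Let $0<\gamma\le\gamma_0$ and $m\ge0$. For $a,b\ge-m$ there are numbers $\beta^m_{a,b}\in[-2,2]$ and functions $G^m_{a,b}=-G^m_{b,a}$ such that, for all $x\ge-m$,
\[
|x-2\gamma b|\le(2-\gamma)|x-a|+\beta^m_{a,b}\,x+G^m_{a,b}(x)+O(\gamma^{5/2}\rho(m)).
\]
Each $G^m_{a,b}$ is a constant, or a constant plus $\pm\frac12\psi_{m,r}$ with $r\ge\rho(m)$.
\end{lemma}
\begin{proof}
We treat $(a,b)$ and $(b,a)$ together. The statement, and the properties of $\psi$ that we use, are invariant under reflecting $x,a,b$ and replacing $\psi(x)$ by $-\psi(-x)$. So we may assume that $a\ge|b|$.

For real $c$ define $\sigma_c(x)=\big|(\sgn(c)x)_+-|c|\big|$. We claim that
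\begin{equation}\label{eq:base}
|x|-(2-\gamma)|x-c|-(1-\gamma)\,\sgn(c)\,x\le\gamma|c|-\sigma_c(x).
\end{equation}
By reflection it suffices to take $c\ge0$. For $x\ge0$ the left side is $\gamma x-(2-\gamma)|x-c|\le\gamma c-|x-c|$. For $x<0$ it is $-(2-\gamma)c\le\gamma c-c$. This proves \eqref{eq:base}. It remains to bound
\[
\Phi(x)=|x-2\gamma b|-|x|+\gamma a-\sigma_a(x),
\qquad
\widetilde\Phi(x)=|x-2\gamma a|-|x|+\gamma|b|-\sigma_b(x)
\]
by $G$ and $-G$ respectively, up to the stated error and linear terms of slope at most $1$. In all cases $\Phi\le3\gamma a-\sigma_a$ and $\widetilde\Phi\le3\gamma a-\sigma_b$. Let $K=20\sqrt{20/c_1}$.

\smallskip
\noindent{\bf Case 1:} $a\le K\gamma^{3/2}\rho(m)$. Both functions are at most $3K\gamma^{5/2}\rho(m)$, and we take $G=0$.

\smallskip
\noindent{\bf Case 2:} $b\ge6\gamma a$. If $x\ge2\gamma a$, then $\widetilde\Phi(x)\le-2\gamma a+\gamma a$. If $x<2\gamma a$, then $\sigma_b(x)\ge4\gamma a$. Either way $\widetilde\Phi(x)\le-\gamma a$. If $x\ge2\gamma b$, then $\Phi(x)\le\gamma a$. If $x<2\gamma b$, then $\sigma_a(x)\ge a-2\gamma b\ge2\gamma b$, and again $\Phi(x)\le\gamma a$. We take $G=\gamma a$. When $a=b$ we have $\Phi=\widetilde\Phi\le0$, and we take $G=0$ instead.

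\smallskip
\noindent{\bf Case 3:} neither of the above. Let $r=a/(K\gamma^{3/2})>\rho(m)$ and $\psi=\psi_{m,r}$. For $\gamma_0$ small, \eqref{eq:cubic} gives
\begin{equation}\label{eq:twofacts}
|\psi(x)|\le K^2\gamma^3a\le\gamma a\quad\text{if }|x|\le a,
\qquad
10\gamma|x|-\tfrac12|\psi(x)|\le a/2\quad\text{for all }x.
\end{equation}
For the second inequality, note that the left side is positive only if $|x|\le r\sqrt{20\gamma/c_1}$, and then $10\gamma|x|\le a/2$.

The function $u(x)=10\gamma x-\frac12\psi(x)$ is $1$-Lipschitz and $u(a)\ge9\gamma a$. Thus $u(x)\ge9\gamma a-\sigma_a(x)$ for $x\ge0$. This also holds for $x<0$, where $u(x)\ge-a/2$ and $\sigma_a(x)=a$. Hence
\[
\Phi(x)\le10\gamma x-\tfrac12\psi(x)-6\gamma a .
\]

If $b<0$, then $\psi(x)\ge-\gamma a-\sigma_b(x)$. This is clear for $x\ge0$, and for $x<0$ it follows from $\psi(x)\ge\psi(b)-|x-b|$ and \eqref{eq:twofacts}. If $0\le b<6\gamma a$, then $\psi(x)\ge x-x_+\ge x-6\gamma a-\sigma_b(x)$. In both cases
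\[
\widetilde\Phi(x)\le3\gamma a-\tfrac12\sigma_b(x)\le-\tfrac12\mathbf 1[b\ge0]\,x+\tfrac12\psi(x)+6\gamma a .
\]
We take $G=-\frac12\psi-6\gamma a$.
\end{proof}

\subsubsection{The algorithm and proof of the upper bound in Theorem~\ref{thm:main}}

From now on $m$ is again a distribution.

\begin{framed}
\noindent{\bf Algorithm {\tt Forecast-and-Correct}}

\smallskip
\noindent{\bf Input:} a finite class $\cC$; parameters $n,L,\gamma$; draws from $p$.
\begin{enumerate}
\item Compute $\cM$ from Lemma~\ref{lem:calib} for the maps
$m\mapsto\big(\beta^{m_i}_{q_i-m_i,\,q_i'-m_i}\big)_{i\in[N]}$, where $q,q'\in\cC$.
\item From $\Poi(n)$ fresh draws, use the estimators of Lemma~\ref{lem:cubic} to form a skew-symmetric matrix $\widehat T$ of unbiased estimates of
\[
T(q,q')=\E_{m\sim\cM}\sum_iG^{m_i}_{q_i-m_i,\,q_i'-m_i}(p_i-m_i).
\]
\item Find a law $\pi$ on $\cC$ with $\E_{q'\sim\pi}\widehat T(q,q')\le0$ for all $q\in\cC$.
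\item Output $h=(1-2\gamma)\,\E_{m\sim\cM}\,m+2\gamma\,\E_{q'\sim\pi}\,q'$.
\end{enumerate}
\end{framed}

Step 3 is possible because a skew-symmetric game has value zero.

We first bound the error in Step 2. Condition on $\cM$. Each entry of $\widehat T$ is a sum of $\Lambda$-Lipschitz functions of the independent counts, where $\Lambda=e^L/n$. Symmetrizing with an independent copy gives, for $0\le\theta\Lambda\le1$,
\[
\E e^{\theta(T(q,q')-\widehat T(q,q'))}\le\prod_i\E\cosh\big(\theta\Lambda(X_i-X_i')\big)=e^{2n(\cosh(\theta\Lambda)-1)}\le e^{2n\theta^2\Lambda^2}.
\]
Take $\theta\Lambda=\sqrt{d/n}$. By a union bound, with probability $99/100$ all entries of $T-\widehat T$ are at most $O(e^L\sqrt{d/n})$.

Now fix $q\in\cC$. By convexity,
\[
\|p-h\|_1\le\E_{m\sim\cM,\,q'\sim\pi}\sum_i\big|(p_i-m_i)-2\gamma(q_i'-m_i)\big|.
\]
Apply Lemma~\ref{lem:cert} to each summand, with $a=q_i-m_i$. The linear terms contribute at most $O(\sqrt{d/n})$ by Step 1. The terms $G$ contribute $\E_\pi T(q,q')\le O(e^L\sqrt{d/n})$ by Step 3. Finally, $\sum_i\rho(m_i)\le\sqrt u+u$ for $u=N/(nL)$. Thus
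\begin{equation}\label{eq:up1}
\|p-h\|_1\le(2-\gamma)\|p-q\|_1+O\Big(e^L\sqrt{d/n}+\gamma^{5/2}(\sqrt u+u)\Big).
\end{equation}
With $L=\max\{1,\frac14\log(\gamma^5N/d)\}$ we have $e^L\sqrt{d/n}\lesssim\sqrt{d/n}+\gamma^{5/2}\sqrt u$.

The other branch of $\Psi_\gamma$ uses only the forecast. For $0\le\gamma\le\frac14$ and numbers $x,a\ge-m_i$, we claim that
\[
2\gamma a_+-\sigma_a(x)\le2\gamma\,\mathbf 1[a>4\gamma m_i]\,x+8\gamma^2m_i .
\]
This is clear if $a\le4\gamma m_i$. Otherwise it suffices to show $2\gamma(a-x)\le\sigma_a(x)$. For $x\ge0$ this is immediate, and for $x<0$ we have $2\gamma(a-x)\le2\gamma(a+m_i)\le a$. Combining the claim with \eqref{eq:base} and $|a|=2a_+-a$ gives
\[
|p_i-m_i|\le(2-\gamma)|p_i-q_i|+\beta^q(m)_i\,(p_i-m_i)-\gamma(q_i-m_i)+8\gamma^2m_i,
\]
where $\beta^q(m)\in[-2,2]^N$ does not depend on $p$. The terms $q_i-m_i$ sum to zero. So if we apply Lemma~\ref{lem:calib} to the maps $\beta^q$ and output $h=\E_\cM\,m$, we get
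\begin{equation}\label{eq:up2}
\|p-h\|_1\le(2-\gamma)\|p-q\|_1+8\gamma^2+O(\sqrt{d/n}).
\end{equation}

For $\gamma\le\gamma_0$, the learner runs whichever algorithm has the better guarantee, \eqref{eq:up1} or \eqref{eq:up2}. For $\gamma>\gamma_0$, the claimed bound follows from Theorem~\ref{thm:one} and $\cE_\alpha\le1$. This proves the upper bound in Theorem~\ref{thm:main}. \qed

\subsection{A fast algorithm for histograms}\label{sec:fast}

\begin{proposition}\label{prop:fast}
Let $0<\eps<1/2$. There is a $1$-agnostic learner with error $\eps$ for $k$-flat distributions that uses $O(N/(\eps^2\log(2N/k)))$ draws and outputs a $(2k+5)$-flat distribution. After counting the draws, it uses $O(N\eps^{-1}\log^3(N/\eps))$ arithmetic operations and evaluations of $g$.
\end{proposition}
\begin{proof}
We obtain error $O(\eps)$, which suffices. By Proposition~\ref{prop:uniform}, with $L$ chosen as in Theorem~\ref{thm:one}, we may assume that $|\hov-\ov|\le\eps$ on all nonnegative $(k+3)$-flat vectors. Also $|\hov|\le U$ everywhere, where $U=\|\kappa\|_1\sum_iX_i/n=O(N)$.

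Consider only vectors whose entries are $0$ or of the form $(\eps/N)(1+\eps)^j\le1$. There are $J=O(\eps^{-1}\log(N/\eps))$ such levels. Rounding the best $k$-flat distribution down gives a $k$-flat vector $q^\circ$ with $\|q^\circ\|_1\le1$ and $\ov(q^\circ)\ge1-\opt-2\eps$.

\smallskip
\noindent\emph{The number of pieces.}
Fix $y\in[0,U+1]$ and let $S(q)=\hov(q)-y\|q\|_1$, which is a sum over coordinates. We find a $(k+3)$-flat vector $q^y$ with $S(q^y)\ge S(q)-\eps$ for every $k$-flat $q$.

Let $\#q$ denote the number of pieces. For $z\ge0$, a left-to-right dynamic program over the levels maximizes $S_z(q)=S(q)-z\,\#q$ in $O(NJ)$ steps. If the maximizer at $z=0$ has at most $k$ pieces, return it. Otherwise bisect, starting from a $z=O(N^2)$ at which the maximizer has one piece. We obtain $z<z'\le z+\eps/N$, a maximizer $B$ of $S_z$ with $\#B>k$, and a maximizer $A$ of $S_{z'}$ with $\#A\le k$. Then $S_z(A)\ge S_z(B)-\eps$.

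If $\#B\le k+3$, return $B$. Otherwise change $A$ into $B$ one coordinate at a time from the left. Each change adds at most two pieces, so some intermediate vector $P$ has $\#P\in\{k+2,k+3\}$. Let $P'=A+B-P$. Then $S(P)+S(P')=S(A)+S(B)$ and $\#P+\#P'\le\#A+\#B+2$. Since $S_z(P')\le S_z(B)$, we get $S_z(P)\ge S_z(B)-\eps-2z$. Hence $S(P)\ge S_z(B)+zk-\eps\ge S(q)-\eps$ for every $k$-flat $q$. Return $P$.

\smallskip
\noindent\emph{The total mass.}
If $\|q^0\|_1\le1$, add a constant to $q^0$ to make it a distribution $h$. This does not decrease the overlap. Otherwise, note that $\|q^{U+1}\|_1\le1$, by comparison with the zero vector. Bisection finds $y<y'\le y+\eps$ with $\|q^y\|_1>1\ge\|q^{y'}\|_1$. Both vectors satisfy
\[
\hov(q)-y\|q\|_1\ge\hov(q^\circ)-y-2\eps .
\]
Let $h$ be their convex combination of mass one, which is $(2k+5)$-flat. In either case, concavity of $\ov$ gives $\ov(h)\ge\ov(q^\circ)-4\eps$. Each of the two nested bisections has $O(\log(N/\eps))$ rounds.
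\end{proof}

\section{Lower bounds for factors below two}\label{sec:lower}

The construction of~\cite{CDSS14} hides the best hypothesis by matching one moment, which works until the sample contains a collision. We match many moments, while keeping the ratio of distances within $O(\gamma)$ of $2$.

\begin{theorem}\label{thm:lower}
Let $2\le k\le N$, $n\ge1$ and $\alpha=2-\gamma\in[1,2]$. There is a class $\cC$ of at most $2^{k/2}$ distributions, each $k$-flat, such that
\[
\cE_\alpha(\cC,n)\gtrsim\min\Big\{1,\sqrt{\frac kn}\Big\}+\Psi_\gamma\Big(\frac N{n\log(2N/k)}\Big).
\]
\end{theorem}

Taking $k=\min\{2d,N\}$ gives the lower bound in Theorem~\ref{thm:main}. Enlarging a class can only decrease $\opt$, so the bound also holds for the class of all $k$-flat distributions. Together with Theorem~\ref{thm:one}, this gives Corollary~\ref{cor:hist}.

We first construct the perturbation of a single Poisson mean $\lambda$. Roughly, $\xi^\pm$ equals $\pm a$, except that with probability $a/R$ it equals $\mp R$.

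\begin{lemma}\label{lem:prior}
Let $L\ge1$ be an integer, $\lambda>0$ and $0<\eta\le1/16$. Put $\rho=\sqrt{\lambda/L}+1/L$ and $H=\sqrt{L\max\{\lambda,L\}}$. Suppose that $R=\sqrt\eta\,\rho$ is at most $\lambda$, and let $a=\eta R$. There are random variables $\xi^+,\xi^-\ge-\lambda$ with $|\xi^\pm|\le2H$ such that:
\begin{itemize}
\item[(i)] for every $1$-Lipschitz $f$ with $f(0)=0$,
\[
\E f(\xi^\pm)=f(\pm a)+\frac aRf(\mp R)+O(\eta a);
\]
\item[(ii)] the mixtures $\Poi(\lambda+\xi^+)$ and $\Poi(\lambda+\xi^-)$ are at total variation distance $O(4^{-L}a/H)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\lambda_1=\max\{\lambda,L\}$, $D=20L$ and $I=[\lambda_1-\lambda-H,\ \lambda_1-\lambda+H]$. Thus $I=[-H,H]$ if $\lambda\ge L$, and $I=[-\lambda,2L-\lambda]$ otherwise. In both cases $[-R,\rho/4]\subseteq I\subseteq[-\lambda,\infty)$.

The Bernstein and Markov inequalities~\cite[Chapter~5]{BE95} state that a polynomial $Q$ of degree at most $D$ on $I=[l,r]$ satisfies
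\[
|Q^{(j)}(x)|\le C_j\Big(\frac{\sqrt{(x-l)(r-x)}}D+\frac H{D^2}\Big)^{-j}\sup_I|Q|.
\]
For $x\in I$ with $|x|\le\rho/4$, the expression in parentheses is $\gtrsim\rho$. Indeed, if $\lambda\ge L$, then $|x|\le H/2$ and $\rho\le2H/L$. If $1/L\le\lambda<L$, then $x-l\ge\lambda/2$ and $r-x\ge L/2$. If $\lambda<1/L$, the term $H/D^2$ suffices. So for such $x$,
\begin{equation}\label{eq:bern}
|Q^{(j)}(x)|\le C\rho^{-j}\sup_I|Q|\qquad(j=1,2,3).
\end{equation}

Let $P$ have degree at most $D$, with $|P(x)|\le\rho+|x|$ on $I$. Write $P(x)=P(0)+xQ(x)$ and $c_0=\min\{\frac14,\frac1{4C}\}$. Where $|x|\ge c_0\rho$ we have $|Q(x)|\le1+2/c_0$. Elsewhere on $I$, \eqref{eq:bern} gives $|Q(x)|\le|Q(c_0\rho)|+\frac12\sup_I|Q|$. Hence $\sup_I|Q|\lesssim1$, and
\[
|P'''(x)|=|3Q''(x)+xQ'''(x)|\lesssim\rho^{-2}\qquad\text{on }[-R,R].
\]

Consider the linear functional
\[
\ell(P)=P(-a)+\frac aRP(R)-P(a)-\frac aRP(-R)=2a(R^2-a^2)\,P[-R,-a,a,R].
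\]
The last factor is a divided difference, so it equals $P'''(x)/6$ for some $x\in[-R,R]$. Thus $|\ell(P)|\lesssim aR^2/\rho^2=\eta a$ for every $P$ as above. By the Hahn--Banach and Riesz theorems, there is a signed measure $\tau=\tau_+-\tau_-$ on $I$ with
\[
\int P\,d\tau=\ell(P)\quad(\deg P\le D),
\qquad
\int(\rho+|x|)\,d|\tau|\lesssim\eta a .
\]
The positive measures $\delta_a+\frac aR\delta_{-R}+\tau_+$ and $\delta_{-a}+\frac aR\delta_R+\tau_-$ therefore have the same moments of orders $0,\dots,D$. Their common mass is $1+O(\eta)$. Normalize them to get the laws of $\xi^+$ and $\xi^-$. This proves (i), and in particular $\E|\xi^\pm|\lesssim a$.

For (ii), let $\Delta_j=\E(\lambda+\xi^+-\lambda_1)^j-\E(\lambda+\xi^--\lambda_1)^j$. It vanishes for $j\le D$. The function $x\mapsto(\lambda+x-\lambda_1)^j$ is $jH^{j-1}$-Lipschitz on $I$, so $|\Delta_j|\lesssim jH^{j-1}a$. In $L^2(\Poi(\lambda_1))$, the likelihood ratios of $\Poi(\mu)$ and $\Poi(\mu')$ have inner product $\exp((\mu-\lambda_1)(\mu'-\lambda_1)/\lambda_1)$. By Cauchy--Schwarz and $H^2=L\lambda_1$, the squared $\ell_1$ distance between the two mixtures is at most
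\[
\sum_{j>D}\frac{\Delta_j^2}{j!\,\lambda_1^j}\lesssim\frac{a^2}{H^2}\sum_{j>20L}\frac{j^2L^j}{j!}\lesssim\frac{a^2}{H^2}\,16^{-L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to give one class for each of the two terms. The first term is the standard noiseless lower bound. It follows from Assouad's lemma by perturbing the masses of $\lfloor k/2\rfloor$ pairs of fixed intervals~\cite[Chapter~15]{DL01}.

Since $\Psi_\gamma(u)\lesssim\gamma^{9/4}\sqrt u$, the first term dominates unless
\begin{equation}\label{eq:large}
\gamma^{9/2}N>C_1k ,
\end{equation}
so we assume this. Let $\eta=c\gamma$ and $L=\lceil\log_2(2N/k)\rceil$. We choose the constant $c$ small, and then $C_1$ large. By \eqref{eq:large} we have $\gamma^{7/2}N\ge C_1^{7/9}N^{2/9}$, so we may assume that
\begin{equation}\label{eq:params}
k/N\le\eta,\qquad N\ge L^2\eta^{-7/2}.
\end{equation}
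Below, $O(\cdot)$ hides constants that do not depend on $c$ or $C_1$.

The ratio $\rho/\lambda$ in Lemma~\ref{lem:prior} decreases with $\lambda$. Let $\lambda$ be the least number that is at least $100n/N$ and satisfies $R\le\lambda$. Then
\begin{equation}\label{eq:ratio}
\frac a\lambda=\eta\min\big\{1,\ \sqrt\eta\,(\sqrt u+u)\big\},\qquad u=\frac N{100nL}.
\end{equation}

\noindent\emph{The class.}
Split $[N]$ into $\lfloor k/2\rfloor$ intervals, called blocks, of size $O(N/k)$. All but possibly the last have even size. Split each block into two halves, as equally as possible. Given a vector $s$ with one sign per block, let $s(i)$ be the sign of the block if $i$ lies in its first half, and the opposite sign otherwise. Let $q^s$ be the distribution proportional to $(\lambda+a\,s(i))_i$. The class $\cC$ consists of all the $q^s$.

\smallskip
\noindent\emph{Two targets with the same data.}
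Independently for each $i$, draw $(\xi_i^+,X_i^+,\xi_i^-,X_i^-)$. Here $\xi_i^\pm$ is as in Lemma~\ref{lem:prior}, the law of $X_i^\pm$ given $\xi_i^\pm$ is $\Poi(\lambda+\xi_i^\pm)$, and the two pairs are coupled so that $\Pr[X_i^+\ne X_i^-]=O(4^{-L}a/H)$. Let $p^s$ be the distribution proportional to $(\lambda+\xi_i^{s(i)})_i$, and let $X^s=(X_i^{s(i)})_i$.

Call a block \emph{good} if $X_i^+=X_i^-$ throughout it. Draw $s$ uniformly and independently, and obtain $s'$ by flipping the signs of the good blocks. Conditionally on all the quadruples, $s'$ is uniform too. So $(q^s,p^s,X^s)$ and $(q^{s'},p^{s'},X^{s'})$ have the same law, while $X^s=X^{s'}$.

\smallskip
\noindent\emph{The distances.}
Lemma~\ref{lem:prior}(i) gives
\[
\E\xi^\pm=O(\eta a),\qquad
\E|\xi^\pm\mp a|=a+O(\eta a),\qquad
\E|\xi^+-\xi^-|\ge4a-O(\eta a).
\]
The last bound holds under any coupling. To see it, use the odd $1$-Lipschitz function with $f(x)=a-|x-a|$ for $x\ge0$, for which $\E f(\xi^\pm)=\pm2a+O(\eta a)$.

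All these variables have second moment $O(aH)$, and $H\le L^2\rho=L^2\eta^{-3/2}a$. By \eqref{eq:params}, their sums over $i\in[N]$ have standard deviation $O(\eta aN)$. A block is bad with probability $O((N/k)4^{-L}a/H)=O(\eta a/H)$, and $|\xi_i^+-\xi_i^-|\le4H$. So the bad blocks contribute $O(\eta aN)$ in expectation to $\sum_i|\xi_i^+-\xi_i^-|$.

By the inequalities of Chebyshev and Markov, the following holds with probability at least $9/10$. The normalizing constants of $p^s,p^{s'},q^s,q^{s'}$ are all $N\lambda+O(\eta aN)$, and
\begin{equation}\label{eq:dist}
\|p^s-q^s\|_1,\ \|p^{s'}-q^{s'}\|_1\le(1+O(\eta))\frac a\lambda,
\qquad
\|p^s-p^{s'}\|_1\ge(4-O(\eta))\frac a\lambda .
\end{equation}

\noindent\emph{Conclusion.}
Take an $\alpha$-agnostic learner for $\cC$ with error $\eps$ that uses $n$ draws. List the points counted by $X^s=X^{s'}$ in random order, and give the first $n$ to the learner. The list is a Poisson-sized sample from $p^s$, and it is equally a Poisson-sized sample from $p^{s'}$. When the normalizing constant is at least $N\lambda/2\ge50n$, the list is too short with probability at most $1/100$.

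The learner fails for each target with probability at most $1/10$. So with positive probability \eqref{eq:dist} holds and the one output $h$ is valid for both targets. By the triangle inequality,
\[
(4-O(\eta))\frac a\lambda\le\|p^s-h\|_1+\|h-p^{s'}\|_1\le2(2-\gamma)(1+O(\eta))\frac a\lambda+4\eps .
\]
For small $c$ this gives $4\eps\ge\gamma a/\lambda$. Now \eqref{eq:ratio} yields $\eps\gtrsim\Psi_\gamma\big(N/(n\log(2N/k))\big)$.
\end{proof}

\end{document}
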